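# Learning Designs from Prior Studies: Minimax Regret for Nonparametric Empirical Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast an experimental design can be learned from $n$ earlier studies when the distribution of effects is unknown. For priors with bounded support, You (2026b) bounds the regret of nonparametric empirical Bayes design by $n^{-1/2+\epsilon}$, and by $n^{-1+\epsilon}$ under smoothness and curvature conditions. We show that the minimax rates depend on the ratio $\kappa$ of the new experiment's precision to that of the earlier studies. If $\kappa<1$, they are exactly $n^{-1/2}$ and $n^{-1}$ in every dimension. If $\kappa>1$, they are $n^{-1/2}\kappa^{(1/2+o(1))\log n/\log\log n}$ and its square. For priors with nonsingular covariance, the second-order rate needs no smoothness of welfare. On average over sampling prices, it needs no curvature either. We also find the minimax exponents for sub-Gaussian priors and for priors with finitely many moments.

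## 1 Introduction

A researcher planning a trial can often consult many earlier trials of similar interventions. You (2026a) proposes to estimate the cross-study distribution $G$ from that archive and to choose the design that is optimal under the estimate. How much welfare is lost by having to learn $G$, and could another procedure lose less? This paper gives matching upper and lower bounds.

Our starting point is the rate theorem of You (2026a, Theorem 4). For a $d$-dimensional prior with bounded support, it bounds the design regret of the nonparametric maximum likelihood estimator (NPMLE) by $O_p((\log n)^{(d+\max(d/2,4))/2}/\sqrt n)$. It assumes that the NPMLE is nearly parametrically accurate at every admissible noise level. The revised version (You, 2026b) proves a transfer of accuracy between noise levels and also counts the regret from the post-experiment action. It obtains $n^{-1/2+\epsilon}$ for every $\epsilon>0$, and $n^{-1+\epsilon}$ under additional smoothness and second-order conditions. In both versions, the exact rates $n^{-1/2}$ and $n^{-1}$ are obtained for a correctly specified Gaussian prior.

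The central quantity in our analysis is the ratio $\kappa$ of new to old precision. With $\ell_n=\log n/\log\log n$, the minimax rates are as follows.

| Class of priors | $\kappa<1$ | $\kappa>1$ |
|---|---|---|
| Bounded support | $n^{-1/2}$ | $n^{-1/2}\kappa^{(1+o(1))\ell_n/2}$ |
| Bounded support, second order | $n^{-1}$ | $n^{-1}\kappa^{(1+o(1))\ell_n}$ |
| Sub-Gaussian | $n^{-1/2}$ | $n^{-\gamma/2+o(1)}$, with $\gamma$ given in (4) |
| Finitely many moments | $n^{-1/2}$ | $n^{-1/(2\kappa)+o(1)}$ |

The upper bounds cover design and action regret together, for general quasi-linear welfare. The lower bounds apply to every design procedure in a two-stratum adoption problem. At $\kappa=1$ the parametric rates are already unattainable. Thus a nonparametric prior costs nothing in worst-case rate if and only if $\kappa<1$.

The second-order results also cover nonsmooth decisions such as adoption and ranking, which You (2026a) sets aside. We prove that the error in the estimated design objective has a small Lipschitz constant for any convex continuation value. This replaces the gradient approximation assumed there.

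The paper draws on three literatures. First, Hellinger rates for the NPMLE of Kiefer and Wolfowitz (1956) are due to Ghosal and van der Vaart (2001), Zhang (2009), and Soloff, Guntuboyina and Sen (2025). Polynomial truncation for compactly supported mixtures is used by Chen and Wu (2026) to obtain sharp denoising regret. Jung and Gao (2026) find a subpolynomial factor like ours between total variation and Hellinger distance. These results concern the noise level of the observed data.

Second, predicting a more precise experiment is a partial deconvolution problem. Deconvolution of very smooth densities is studied by Butucea and Tsybakov (2008) and Kim and Sen (2026), and counterfactual power by Faridani (2024). The exponent in the last row of the table is of the kind familiar from that work. Our estimator combines the weights of Delaigle and Meister (2008) with the projection idea of Wu and Yang (2020). Our lower bounds use Le Cam's method with moment constructions, as in Cai and Low (2011).

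Third, fast rates for nonsmooth empirical Bayes (EB) decisions are known for scalar testing (Liang, 2000) and selection (Coey and Hung, 2022). We treat arbitrary multivariate quasi-linear decisions, together with the choice of the experiment itself.

Section 2 describes the model and Section 3 the prior estimators. Section 4 states the regret bounds, and Section 5 concludes. All proofs are in the Appendix.

## 2 General Setup

**Prior studies and the new experiment.** The parameters $\theta_1,\dots,\theta_n,\theta\in\mathbb R^d$ are independent draws from $G$. The studies independently report $X_i\sim\mathcal N(\theta_i,\Sigma_i)$, with known, nonrandom $\Sigma_i$. The researcher picks a design $\eta\in\mathcal H$, observes $Y\sim\mathcal N(\theta,\Sigma(\eta))$, and takes an action $a$. We allow a known design cost, which may be zero.

**Assumption 1 (Gaussian experiments).** The set $\mathcal H\subset\mathbb R^k$ is compact, $\Sigma(\cdot)$ is Lipschitz, and $\mathrm{cost}(\cdot)$ is continuous. All $\Sigma_i$ and $\Sigma(\eta)$ lie in $\mathcal S=\{\Sigma:\underline\sigma^2I_d\preceq\Sigma\preceq\overline\sigma^2I_d\}$, where $\underline\sigma>0$.

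**Assumption 2 (Quasi-linear welfare).** Welfare is $W(a,\theta)=w_0(\theta)+u(a)+v(a)'\theta$. For each $m\in\mathbb R^d$, the maximum $\Psi(m)=\max_a\{u(a)+v(a)'m\}$ is finite and is attained by a measurable rule $a^*(m)$.

The term $w_0$ cancels from regret, so we set it to zero. The function $\Psi$ is convex, and $v(a^*(m))$ is a subgradient at $m$.

**Value and regret.** Let $\varphi_\Sigma$ be the $\mathcal N(0,\Sigma)$ density. Under a prior $Q$, write $f_{Q,\Sigma}=Q*\varphi_\Sigma$ for the predictive density and $\mu_{Q,\Sigma}$ for the posterior mean. Define
$$V_Q(\Sigma)=\int\Psi(\mu_{Q,\Sigma})f_{Q,\Sigma},\qquad U_Q(\eta)=V_Q(\Sigma(\eta))-\mathrm{cost}(\eta).$$
Acting on $Q$ when $G$ is true loses
$$\mathrm{AR}(Q,\Sigma)=V_G(\Sigma)-\mathbb E_G\,W\big(a^*(\mu_{Q,\Sigma}(Y)),\theta\big).$$
Given an estimate $\hat G_n$, the EB design $\eta^{EB}$ is any measurable maximizer of $U_{\hat G_n}$. Following You (2026b), we consider design regret and total regret:
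$$\mathrm{Reg}^D_n=\max_{\mathcal H}U_G-U_G(\eta^{EB}),\qquad \mathrm{Reg}_n=\mathrm{Reg}_n^D+\mathrm{AR}\big(\hat G_n,\Sigma(\eta^{EB})\big).$$

**The precision ratio.** Fix $\beta\in(0,1]$. For a set $\mathcal I$ of studies, let $\bar\Sigma_{\mathcal I}$ be their average covariance, and put
$$\kappa_n(\eta)=\min_{|\mathcal I|\ge\beta n}\lambda_{\max}\big(\Sigma(\eta)^{-1}\bar\Sigma_{\mathcal I}\big).$$
If $\Sigma_i=\sigma^2I_d$ and $\Sigma(\eta)=s^2I_d$, this is $\sigma^2/s^2$. In a heterogeneous archive, $\kappa_n(\eta)<1$ as soon as a fraction $\beta$ of the studies is more precise on average than the new experiment.

Throughout, $n\ge3$ and $|\cdot|$ is the Euclidean norm. Positive constants $c,C$ may change from line to line. They may depend on $d$, $\beta$, $\mathcal H$, $\Psi$, and the fixed parameters in the assumptions and statements. They do not depend on $n$, $G$, or the sequence $(\Sigma_i)$.

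## 3 Estimating the Prior

Let $\mathcal G_R$ be the set of priors supported on $\Theta_R=\{|\theta|\le R\}$, where $R$ is known.

### 3.1 Least-Squares Prior

For $z=b+\mathrm i\omega\in\mathbb C^d$, let $z'$ be the transpose and $z^*$ the conjugate transpose. Put $M_Q(z)=\int e^{z'\theta}dQ$ and $Z_i(z)=\exp(z'X_i-z'\Sigma_iz/2)$. Then
$$\mathbb EZ_i(z)=M_G(z),\qquad \mathbb E|Z_i(z)|^2=e^{z^*\Sigma_iz}M_G(2b).\tag{1}$$
This suggests the weighted least-squares estimator
$$\hat G_n\in\operatorname*{argmin}_{Q\in\mathcal G_R}\sum_{i=1}^n\int_{\mathbb C^d}|Z_i(z)-M_Q(z)|^2e^{-z^*\Sigma_iz}\,\Lambda(dz),\qquad\Lambda(dz)=e^{-2R|b|-|z|}dz.\tag{2}$$
The criterion is convex, quadratic and weakly continuous on a weakly compact set, so a minimizer exists. It does not involve $\beta$, the design class, or the welfare function.

### 3.2 NPMLE and a Common Measure of Accuracy

By the NPMLE we mean a measurable maximizer of $\sum_i\log f_{Q,\Sigma_i}(X_i)$ over $\mathcal G_R$. We assess both estimators in the norm
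$$\|\nu\|_n^2=\int|M_\nu|^2N_n\,d\Lambda,\qquad N_n(z)=\frac1n\sum_ie^{-z^*\Sigma_iz},$$
defined for signed measures $\nu$.

**Proposition 1 (Accuracy of the prior).** *Under Assumption 1, $\mathbb E\|\hat G_n-G\|_n^2\le Ce_n^2$ for all $G\in\mathcal G_R$. Here $e_n=n^{-1/2}$ for the estimator (2), and $e_n=(\log n)^{(d+1)/2}n^{-1/2}$ for the NPMLE.*

## 4 Theoretical Analysis

### 4.1 Stability of the Value

For $G,Q\in\mathcal G_R$ and $\rho>0$, define
$$D_\rho(\Sigma)=\sup_{z\in\mathbb C^d}|M_{Q-G}(z)|\,e^{-\rho z^*\Sigma z/2}.$$
This distance controls the value, its variation across designs, and the action regret. The second-order statements use one further condition.

**Assumption 3 (Nonsingular prior or smooth welfare).** Either (a) $\operatorname{Cov}_G(\theta)\succeq\lambda I_d$ for a fixed $\lambda>0$, or (b) $\Psi$ has a Lipschitz gradient on a neighborhood of $\Theta_R$.

Condition (a) allows discrete priors and places no restriction on $\Psi$.

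**Proposition 2 (Stability).** *Suppose Assumption 2 holds, and fix $\rho\in(0,1)$. Let $G,Q\in\mathcal G_R$ and $\Sigma,S_0,S_1\in\mathcal S$.*

*(i) We have $|V_Q(\Sigma)-V_G(\Sigma)|+\mathrm{AR}(Q,\Sigma)\le CD_\rho(\Sigma)$.*

*(ii) Under Assumption 3, $\mathrm{AR}(Q,\Sigma)\le CD_\rho(\Sigma)^2$ and*
$$\big|(V_Q-V_G)(S_1)-(V_Q-V_G)(S_0)\big|\le C\max_{j=0,1}D_\rho(S_j)\,\|S_1-S_0\|.$$

The reason for (ii) is that a nonsingular prior makes the posterior mean respond to the data in every direction. Averaging over the data then smooths the kinks of $\Psi$.

The next lemma converts accuracy in the archive into accuracy for the new experiment.

**Lemma 1 (Change of precision).** *Suppose Assumption 1 holds. Fix $\kappa>0$ and $K\ge1$ with $K>\kappa$. There is $\rho\in(0,1)$ such that, whenever $\kappa_n(\eta)\le\kappa$ and $G,Q\in\mathcal G_R$,*
$$D_\rho(\Sigma(\eta))\le CK^{J/2}\|Q-G\|_n+(C/J)^{J/2}\quad\text{for all integers }J\ge1,$$
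*and*
$$D_\rho(\Sigma(\eta))\le CK^{\ell_n/2}\big(\|Q-G\|_n+n^{-1/2}\big).$$

### 4.2 Rates of Convergence

Let $\hat G_n$ be either estimator from Section 3. Given $\kappa>0$, take $K=1$ if $\kappa<1$, and any fixed $K>\kappa$ otherwise. Set
$$r_n=K^{\ell_n/2}e_n.\tag{3}$$

**First-order rates.** The first bound needs no assumption on the accuracy of the estimator.

**Theorem 1 (First-order rate).** *Suppose Assumptions 1 and 2 hold, $G\in\mathcal G_R$, and $\kappa_n\le\kappa$ on $\mathcal H$. Then $\mathbb E\,\mathrm{Reg}_n\le Cr_n$.*

For $\kappa<1$, the least-squares prior therefore attains $n^{-1/2}$. For $\kappa>1$, both estimators attain $n^{-1/2}\kappa^{(1+o(1))\ell_n/2}$. The theorem always applies with $\kappa=\overline\sigma^2/\underline\sigma^2$.

**Second-order rates.** Let $\mathcal H^O$ be the set of maximizers of $U_G$.

**Assumption 4 (Quadratic growth).** For a fixed $m_0>0$ and all $\eta\in\mathcal H$,
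$$\max_{\mathcal H}U_G-U_G(\eta)\ge m_0\operatorname{dist}(\eta,\mathcal H^O)^2.$$

This is weaker than strong concavity. It permits multiple optima, corner solutions, and nonconvex design sets.

**Theorem 2 (Second-order rate).** *Suppose Assumptions 1–3 hold and $G\in\mathcal G_R$.*

*(i) If Assumption 4 holds and $\kappa_n\le\kappa$ on $\mathcal H^O$, then $\mathbb E\,\mathrm{Reg}_n\le Cr_n^2$.*

*(ii) Let $\mathrm{Reg}_n(p)$ be the regret when $p'\eta$ is added to the cost. If $\kappa_n\le\kappa$ on $\mathcal H$, then, without Assumption 4,*
$$\mathbb E\int_{[0,1]^k}\mathrm{Reg}_n(p)\,dp\le Cr_n^2.$$

In part (i), only the precision of the oracle designs matters. In part (ii), one may think of $\eta$ as stratum sample sizes and of $p$ as their prices. That part is a quantitative counterpart of a known consequence of Alexandrov's theorem: almost every linear perturbation of an objective has quadratic growth.

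**Remark 1.** Assumption 3 cannot simply be omitted. Take $d=1$, a single design, and $W=a\theta$ with $a\in\{0,1\}$. Point masses at $\pm n^{-1/2}$ cannot be told apart with vanishing error, so every procedure loses at least $cn^{-1/2}$ under one of them.

### 4.3 Lower Bounds

**Example 1 (Two-stratum adoption).** Let $d=2$ and $\Sigma_i=I_2$, with no costs. Welfare is $a_1\theta_1+wa_2\theta_2$, where $a\in\{0,1\}^2$ and $w>0$. A design $t$ divides a fixed total precision between the strata:
$$\Sigma(t)=\operatorname{diag}\big(1/t,\ 1/(3\kappa/2-t)\big).$$
The *discrete version* has $\mathcal H=\{\kappa/2,\kappa\}$ and $w=1$. The *continuous version* has $\mathcal H=[\kappa/2,\kappa]$. In both, $\kappa_n\le\kappa$ on $\mathcal H$.

By minimax design regret we mean the infimum, over all possibly randomized maps from the archive to $\mathcal H$, of worst-case expected design regret.

**Theorem 3 (Lower bounds).** *Fix $R,\kappa>0$. If $\kappa>1$, fix any $K_-\in(1,\kappa)$. Define the following rates.*

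| | $\kappa<1$ | $\kappa=1$ | $\kappa>1$ |
|---|---|---|---|
| $\underline r_{n,1}$ | $n^{-1/2}$ | $n^{-1/2}\ell_n^{1/4}$ | $n^{-1/2}K_-^{\ell_n/2}$ |
| $\underline r_{n,2}$ | $n^{-1/2}$ | $n^{-1/2}\ell_n^{5/4}$ | $n^{-1/2}K_-^{\ell_n/2}$ |

*For all large $n$:*

*(i) In the discrete version of Example 1, the minimax design regret over $\mathcal G_R$ is at least $c\,\underline r_{n,1}$.*

*(ii) In the continuous version, with a suitable fixed $w$, it is at least $c\,\underline r_{n,2}^2$. This holds even over priors for which Assumption 3(a) holds and $U_G$ is strongly concave with an interior maximizer, with suitable constants independent of $n$.*

*(iii) In any dimension, let all $\Sigma_i$ equal a fixed $S$. Let $\mathcal H$ consist of any two fixed designs with $\kappa=\kappa_n(\eta_1)>\kappa_n(\eta_2)$. Then the bound in (i) holds for some fixed adoption problem and costs.*

Since $K$ and $K_-$ can be arbitrarily close to $\kappa$, Theorems 1–3 establish the first two rows of the table in Section 1. The obstruction to estimating the value persists at fixed priors.

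**Corollary 1 (Polylogarithmic accuracy is impossible when $\kappa>1$).** *Let $d=1$, $\Sigma_i=1$, and $W=a\theta$ with $a\in\{0,1\}$. Fix $1<K_-<\kappa$. For every sequence of estimators $\hat G_n$ there is a fixed $G\in\mathcal G_R$ under which $V_{\hat G_n}(1/\kappa)-V_G(1/\kappa)$ is not $O_p(n^{-1/2}K_-^{\ell_n/2})$.*

The factor $K_-^{\ell_n/2}$ outgrows every power of $\log n$. Hence the accuracy condition behind the original rate theorem (You, 2026a, Assumption 9) cannot hold for all bounded priors when the new experiment is more precise than the archive.

### 4.4 Unbounded Priors

We use the growth condition of You (2026a).

**Assumption 5 (Polynomial growth).** For some $L$ and $p_0\ge0$, and all $m,\tilde m$,
$$|\Psi(m)-\Psi(\tilde m)|\le L(1+|m|^{p_0}+|\tilde m|^{p_0})|m-\tilde m|.$$

Fix an integer $q>p_0+1+d/2$ and constants $\bar M,\tau>0$. Consider the classes
$$\mathcal M=\Big\{Q:\int|\theta|^{2q}dQ\le\bar M\Big\},\qquad\mathcal G^\tau=\big\{Q:M_Q(b)\le2e^{\tau|b|^2/2}\text{ for all }b\in\mathbb R^d\big\}.$$
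For $\kappa>1$ and $\xi=\sqrt{1+2\tau}$, let
$$\gamma=\gamma(\tau,\kappa)=1-\log\frac{\kappa\xi(\xi+1)-(\xi-1)}{\kappa\xi(\xi-1)+(\xi+1)}\Big/\log\frac{\xi+1}{\xi-1}.\tag{4}$$
This exponent tends to $1$ as $\tau\to0$ and to $1/\kappa$ as $\tau\to\infty$.

**Theorem 4 (Unbounded priors).** *Suppose Assumptions 1, 2 and 5 hold.*

*(i) Let $\kappa_n\le\kappa$ on $\mathcal H$. A least-squares prior achieves, uniformly over $\mathcal M$, $\mathbb E\,\mathrm{Reg}_n\le Cn^{-1/2}$ if $\kappa<1$, and $\mathbb E\,\mathrm{Reg}_n\le C(\log n)^Cn^{-1/(2\kappa)}$ if $\kappa\ge1$.*

*(ii) Let $\kappa>1$. Suppose $\Sigma(\eta)\succeq I_d/\kappa$ on $\mathcal H$, and $\bar\Sigma_{\mathcal I}\preceq I_d$ for some $\mathcal I$ with $|\mathcal I|\ge\beta n$. A least-squares prior achieves $\mathbb E\,\mathrm{Reg}_n\le n^{-\gamma/2+o(1)}$ uniformly over $\mathcal G^\tau$.*

*(iii) Let $\kappa>1$. In the discrete version of Example 1, the minimax design regret is at least $n^{-\gamma/2-o(1)}$ over $\mathcal G^\tau$, and at least $n^{-1/(2\kappa)-o(1)}$ over $\mathcal M$.*

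Both classes contain $\mathcal G_R$ for small $R$, and $\mathcal G^\tau$ lies in a moment class. Together with Theorem 3, this completes the table. In particular, the rate $n^{-1/2+\epsilon}$ does not extend from bounded priors to priors with Gaussian tails when $\kappa>1$.

## 5 Conclusion

An archive supports design at the parametric rate, without a parametric prior, exactly when the planned experiment is less precise than the archive in the sense of $\kappa<1$. Beyond that threshold, the additional worst-case loss is subpolynomial for bounded priors and polynomial for the two unbounded classes.

Three questions are not settled here. First, at $\kappa=1$ we rule out the parametric rates but do not match the lower bounds. Second, we do not determine the $o(1)$ terms for $\kappa>1$. Third, our logarithm-free bounds are for least-squares priors, and the NPMLE bound for $\kappa<1$ retains a logarithmic factor.

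## Appendix: Proofs

We write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$, and $\phi,\Phi$ for the standard normal density and distribution function.

### A.1 Proof of Proposition 1

*Least squares.* Let $\bar Z(z)$ be the average of the $Z_i(z)$ with weights proportional to $e^{-z^*\Sigma_iz}$. By (1), it is unbiased for $M_G(z)$ with variance at most $M_G(2b)/(nN_n(z))$.

Up to a term free of $Q$, the criterion in (2) equals $n\int|\bar Z-M_Q|^2N_nd\Lambda$. Since $G$ is feasible, the triangle inequality gives
$$\mathbb E\|\hat G_n-G\|_n^2\le4\,\mathbb E\int|\bar Z-M_G|^2N_nd\Lambda\le\frac4n\int M_G(2b)\,d\Lambda\le\frac Cn.\tag{A.1}$$

*NPMLE.* By (1) and Cauchy–Schwarz, for each $i$ and $Q\in\mathcal G_R$,
$$|M_{Q-G}(z)|^2\le4h^2(f_{Q,\Sigma_i},f_{G,\Sigma_i})\,e^{z^*\Sigma_iz+2R|b|}.$$
Hence $\|Q-G\|_n^2\le C\bar h^2(Q,G)$, where $\bar h^2$ averages these squared distances over $i$. We bound $\bar h^2(\hat G_n,G)$ by the standard covering argument of the NPMLE papers cited in Section 1.

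For $|x|\le\log n$ and $\Sigma\in\mathcal S$, write $f_{Q,\Sigma}(x)=\varphi_\Sigma(x)\int e^{g}dQ$, with $g(\theta)=x'\Sigma^{-1}\theta-\theta'\Sigma^{-1}\theta/2$. As a polynomial in $\theta/R$, $g$ has absolute coefficient sum at most $B=C\log n$.

For $J$ a large multiple of $\log n$, the polynomial $\sum_{j\le J}g^j/j!$ is within $e^{-B}n^{-2}/4$ of $e^g$ on $\Theta_R$. Its absolute coefficient sum is at most $e^B$. Suppose the moments of $\theta/R$ up to order $2J$ under $Q$ and $\tilde Q$ differ by at most $e^{-2B}n^{-2}/2$. Since $e^g\ge e^{-B}$, it follows that
$$|f_{Q,\Sigma}(x)/f_{\tilde Q,\Sigma}(x)-1|\le n^{-2}\qquad(|x|\le\log n,\ \Sigma\in\mathcal S).$$
Each mixture puts mass at most $Cn^{-2}$ outside this ball, so also $\bar h^2(Q,\tilde Q)\le Cn^{-2}$. Discretizing the moments gives a set $\mathcal N\subset\mathcal G_R$ that contains such a $\tilde Q$ for every $Q$, with $\log|\mathcal N|\le C(\log n)^{d+1}$.

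With probability at least $1-C/n$, all $|X_i|\le\log n$. On this event, the point $\tilde Q\in\mathcal N$ associated with $\hat G_n$ has likelihood ratio at least $e^{-1}$ against $G$. For fixed $\tilde Q$, the square root of that ratio has mean at most $e^{-n\bar h^2(\tilde Q,G)/2}$. By Markov's inequality and a union bound, the probability that the event occurs and $\bar h^2(\tilde Q,G)>t$ is at most $e^{1/2}|\mathcal N|e^{-nt/2}$. Integrating in $t$, and using $\bar h^2\le2$ off the event, gives $\mathbb E\bar h^2(\hat G_n,G)\le C(\log n)^{d+1}/n$. ∎

### A.2 Proof of Proposition 2

Take $S_0=S_1=\Sigma$ for the claims involving one covariance. Put $S_s=(1-s)S_0+sS_1$ and $D=\max_jD_\rho(S_j)$. Then $D_\rho(S_s)\le D$ for $s\in[0,1]$. Below, $S$ denotes any $S_s$, and we drop it from subscripts.

*Step 1: pointwise bounds.* Let $\delta=f_Q-f_G$. Fourier inversion of the Gaussian kernel, with a shifted contour, gives for every $b\in\mathbb R^d$
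$$\partial^\alpha\delta(y)=(2\pi)^{-d}\int(-z)^\alpha M_{Q-G}(z)\,e^{-z'y+z'Sz/2}\,d\omega,\qquad z=b+\mathrm i\omega.$$
The integrand has modulus at most
$$D|z|^{|\alpha|}\exp\{(1+\rho)b'Sb/2-b'y-(1-\rho)\omega'S\omega/2\}.$$
Choosing $b=S^{-1}y/(1+\rho)$ yields
$$|\partial^\alpha\delta(y)|\le CD(1+|y|)^3\exp\Big\{-\frac{y'S^{-1}y}{2(1+\rho)}\Big\},\qquad|\alpha|\le3.$$

For $P\in\mathcal G_R$ define
$$g_P(y)=\int(1,\theta)\varphi_S(y-\theta)\,dP=f_P\,(1,\mu_P)=(f_P,\ yf_P+S\nabla f_P),$$
and let $\dot g=g_Q-g_G$. We have $f_P(y)\ge c\exp(-y'S^{-1}y/2-C|y|)$, and $1/(2(1+\rho))>1/4$. By the heat equation, $\partial_sg_P=\frac12\sum_{j,l}(S_1-S_0)_{jl}\partial_j\partial_lg_P$. Hence, for some $c_1>0$ and all $P\in\mathcal G_R$,
$$|\dot g|\le CD\sqrt{f_P}\,e^{-2c_1|y|^2},\qquad|\partial_s\dot g|\le CD\|S_1-S_0\|e^{-c_1|y|^2}.\tag{A.2}$$
Direct differentiation of the kernel also gives
$$|\partial_sg_P|\le C\|S_1-S_0\|(1+|y|)^2f_P.\tag{A.3}$$

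*Step 2: part (i).* Let $\psi_P(y)=(u(a),v(a))$ at $a=a^*(\mu_P(y))$. This vector is bounded uniformly in $P$ and $y$, because $|\mu_P|\le R$ and a finite convex function is locally Lipschitz. Under a prior $\tilde P$, this rule earns $\int\psi_P'g_{\tilde P}\le V_{\tilde P}$, with equality if $\tilde P=P$. Therefore
$$\int\psi_G'\dot g\le V_Q-V_G\le\int\psi_Q'\dot g,\qquad\mathrm{AR}(Q,S)=V_G-V_Q+\int\psi_Q'\dot g.\tag{A.4}$$
Part (i) follows from (A.2).

The same comparison between two covariances, with (A.3), shows that $V_P$ is Lipschitz on $\mathcal S$ uniformly in $P$. So (ii) holds whenever $D$ exceeds any fixed $D_0>0$, and we may assume $D\le D_0$.

Put $P_t=(1-t)G+tQ$. Cauchy's estimates bound the first two moments of $Q-G$ by $CD$. Under Assumption 3(a), we can therefore choose $D_0$ so that $\operatorname{Cov}(P_t)\succeq\lambda I_d/2$ for all $t\in[0,1]$.

*Step 3: an integrated Hessian bound.* Replace $\Psi$ by its convolution with a smooth probability density supported in a small ball. The result is smooth and convex. It and its gradient are bounded on $\Theta_R$ uniformly in the radius of the ball. With $\mu=\mu_{P_t}$ and $\chi(y)=\operatorname{tr}\nabla^2\Psi(\mu(y))$, we claim that
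$$\int\chi(y)e^{-c_1|y|^2}dy\le C,\tag{A.5}$$
uniformly in $s$, $t$ and the radius. Under Assumption 3(b) this is immediate, since $\chi$ is bounded.

Under Assumption 3(a), note that the posterior has density at least $ce^{-C|y|}$ with respect to $P_t$. A variance is a minimum of mean squared deviations, so the posterior covariance satisfies $\Omega(y)\succeq ce^{-C|y|}I_d$. The Jacobian of $\mu$ is $\Omega S^{-1}$. Thus
$$\operatorname{div}\{S\nabla\Psi(\mu(y))\}=\operatorname{tr}\{\nabla^2\Psi(\mu(y))\,\Omega(y)\}\ge ce^{-C|y|}\chi(y).$$
Integrating by parts,
$$\int\chi e^{-c_1|y|^2}\le C\int\operatorname{div}\{S\nabla\Psi(\mu)\}e^{-c_1|y|^2/2}=Cc_1\int y'S\nabla\Psi(\mu)\,e^{-c_1|y|^2/2}\le C.$$
This proves (A.5).

*Step 4: part (ii).* Let $F(x_0,x)=x_0\Psi(x/x_0)$ and $\mathcal V(s,t)=\int F(g_{P_t})=V_{P_t}(S_s)$. The Hessian of $F$ at $f_{P_t}(1,\mu)$ is the quadratic form
$$(x_0,x)\mapsto(x-x_0\mu)'\nabla^2\Psi(\mu)(x-x_0\mu)/f_{P_t}.$$
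So $\|\nabla^2F\|\le C\chi/f_{P_t}$ and $|\nabla F|\le C$ there. The bounds (A.2) and (A.3) justify differentiation under the integral. With (A.5), they give
$$\partial_t^2\mathcal V=\int\nabla^2F[\dot g,\dot g]\le CD^2,$$
$$|\partial_s\partial_t\mathcal V|=\Big|\int\nabla F'\,\partial_s\dot g+\int\nabla^2F[\dot g,\partial_sg_{P_t}]\Big|\le CD\|S_1-S_0\|.$$
Integrate the second bound over $[0,1]^2$ and let the smoothing radius tend to zero. This proves the Lipschitz claim.

The first bound and Taylor's formula give $\mathcal V(s,0)-\mathcal V(s,1)+\partial_t\mathcal V(s,1)\le CD^2$. Since $F$ is homogeneous of degree one, this reads
$$\int\big\{\Psi(\mu_G)-\Psi(\mu_Q)-\nabla\Psi(\mu_Q)'(\mu_G-\mu_Q)\big\}f_G\le CD^2.\tag{A.6}$$

A finite convex function is differentiable almost everywhere, and at such points the gradients of smooth convex approximants converge to its gradient (Rockafellar, 1970, Theorems 25.5 and 24.5). The original $\Psi$ is differentiable at $\mu_Q(y)$ for almost every $y$. This is clear under 3(b). Under 3(a), $\mu_Q$ is a local diffeomorphism, so preimages of null sets are null. By dominated convergence, the left side of (A.6) tends to $\mathrm{AR}(Q,S)$ as the radius tends to zero. ∎

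### A.3 Proof of Lemma 1

Write $\Sigma=\Sigma(\eta)$ and $\nu=Q-G$. Choose $\kappa'>\kappa$ and $\rho<1$ with $K_1=\kappa'/\rho<K$. Jensen's inequality over the minimizing set $\mathcal I$ gives
$$N_n(z)\ge\beta e^{-z^*\bar\Sigma_{\mathcal I}z}\ge\beta e^{-\kappa z^*\Sigma z}.\tag{A.7}$$
Hence $\int|M_\nu|^2e^{-\kappa'z^*\Sigma z}dz\le C\|\nu\|_n^2$. Apply the submean inequality to the entire function $\zeta\mapsto M_\nu(z+\zeta)e^{-\kappa'z^*\Sigma\zeta}$, with weight $e^{-\kappa'\zeta^*\Sigma\zeta}$. It gives
$$|M_\nu(z)|^2\le Ce^{\kappa'z^*\Sigma z}\int|M_\nu(\zeta)|^2e^{-\kappa'\zeta^*\Sigma\zeta}d\zeta,$$
so $D_{\kappa'}(\Sigma)\le C\|\nu\|_n$.

Expand $M_\nu=\sum_{j\ge1}p_j$, with $p_j(z)=\int(z'\theta)^jd\nu/j!$, and put $r^2=z^*\Sigma z$. Cauchy's estimate on the complex line through $z$ gives $|p_j(z)|\le D_{\kappa'}(\Sigma)(e\kappa'r^2/j)^{j/2}$. Bounded support gives $|p_j(z)|\le2(Rr/\underline\sigma)^j/j!$. Also $r^je^{-\rho r^2/2}\le(j/(e\rho))^{j/2}$. Using the first bound for $j\le J$ and the second for $j>J$,
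$$D_\rho(\Sigma)\le C\|\nu\|_n\sum_{j\le J}K_1^{j/2}+\sum_{j>J}(C/j)^{j/2}.$$
This implies the first claim.

For the second claim, let $J\to\infty$ if $K=1$. If $K>1$, pick $K_0\in(\max\{K_1,1\},K)$, define $\epsilon>0$ by $K_0^{1+\epsilon}=K$, and take $J=\lceil(1+\epsilon)\ell_n\rceil$. The first sum is at most $CK_0^{J/2}\le CK^{\ell_n/2}$. The second is $n^{-(1+\epsilon)/2+o(1)}\le Cn^{-1/2}$. ∎

### A.4 Proofs of Theorems 1 and 2

Put $E=U_{\hat G_n}-U_G$ and $\hat r=K^{\ell_n/2}(\|\hat G_n-G\|_n+n^{-1/2})$. Proposition 1 gives $\mathbb E\hat r^2\le Cr_n^2$. As in You (2026a, Theorem 1), optimality of $\eta^{EB}$ implies
$$\mathrm{Reg}_n^D\le E(\eta^{EB})-E(\eta^O)\quad\text{for every }\eta^O\in\mathcal H^O.\tag{A.8}$$

*Theorem 1.* By (A.8), Proposition 2(i) and Lemma 1, $\mathrm{Reg}_n\le C\hat r$. Take expectations.

*Theorem 2(i).* Fix $\kappa_1\in(\kappa,K)$. The function $\kappa_n$ is Lipschitz uniformly in $n$, so $\kappa_n\le\kappa_1$ within a fixed distance $d_0$ of $\mathcal H^O$.

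Apply the first bound of Lemma 1 with the global ratio $\overline\sigma^2/\underline\sigma^2$ and a large fixed $J$. Together with Proposition 2(i) and (A.8), it gives $\epsilon_0>0$ such that $\mathrm{Reg}_n^D\le m_0d_0^2$ whenever $\|\hat G_n-G\|_n\le\epsilon_0$.

On that event, Assumption 4 places $\eta^{EB}$ within $d_0$ of its nearest point $\eta^O\in\mathcal H^O$. Lemma 1 with $\kappa_1$ and Proposition 2(ii) then give
$$m_0|\eta^{EB}-\eta^O|^2\le\mathrm{Reg}^D_n\le C\hat r\,|\eta^{EB}-\eta^O|.$$
So $\mathrm{Reg}_n^D\le C\hat r^2$. The action regret obeys the same bound by Proposition 2(ii). Off the event, $\mathrm{Reg}_n\le C\le C\hat r^2/\epsilon_0^2$. Take expectations.

*Theorem 2(ii).* By Proposition 2(ii) and Lemma 1, the action regret is at most $C\hat r^2$ at every design. Moreover $E$, which does not depend on $p$, is Lipschitz with constant $r=C\hat r$.

Let $\Pi(p)=\max_\eta\{U_G(\eta)-p'\eta\}$, a convex function. For $t=(k+1)r$ and coordinate vectors $\mathbf e_j$, put
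$$\Delta_j(p)=\Pi(p+t\mathbf e_j)+\Pi(p-t\mathbf e_j)-2\Pi(p)\ge0.$$
Let $\eta^{EB}$ and $\eta^O$ be the EB and oracle designs at price $p$. Insert one in the maximum defining $\Pi(p+t\mathbf e_j)$ and the other in $\Pi(p-t\mathbf e_j)$, in the better order. This gives
$$\Delta_j(p)\ge t|\eta_j^{EB}-\eta_j^O|-\mathrm{Reg}_n^D(p).$$
By (A.8), $\mathrm{Reg}_n^D(p)\le r\sum_j|\eta_j^{EB}-\eta_j^O|$. Summing over $j$ yields $\sum_j\Delta_j(p)\ge\mathrm{Reg}^D_n(p)$.

The integral of $\Delta_j$ over $p_j\in\mathbb R$ is $t^2$ times the total increase of $\partial_j\Pi$, and that increase is at most $\operatorname{diam}\mathcal H$. Hence $\int_{[0,1]^k}\mathrm{Reg}^D_n(p)\,dp\le kt^2\operatorname{diam}\mathcal H\le C\hat r^2$. Take expectations. ∎

### A.5 Proof of Theorem 3

We use Le Cam's two-point bound in the following form. Suppose two priors give each study laws at squared Hellinger distance at most $C/n$. Then the two laws of the archive have overlap $\int\min(d\mathbb P_1,d\mathbb P_2)\ge c_0>0$ for large $n$. So the minimax design regret is at least $c_0/2$ times the minimum, over designs, of the sum of the two regrets.

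Consider scalar adoption with precision $t$ and a symmetric prior $P$. Adopting when $Y>0$ is optimal, so the value and its derivative are
$$\Gamma_P(t)=\int\theta\,\Phi(\sqrt t\,\theta)\,dP,\qquad\Gamma_P'(t)=\frac1{2\sqrt t}\int\theta^2\phi(\sqrt t\,\theta)\,dP.\tag{A.9}$$
These are linear in $P$, and we use the same notation for signed measures.

**Lemma A.1.** *Fix $R_0>0$ and $t_0\in[0,\kappa)$, and let $P_0$ be uniform on $[-R_0,R_0]$. Put $L_1(\nu)=\Gamma_\nu(\kappa)-\Gamma_\nu(t_0)$ and $L_2(\nu)=-\Gamma_\nu'(\kappa)$. For each $l\in\{1,2\}$ there are symmetric signed measures $\nu_n\ll P_0$ of total mass zero such that $\|d\nu_n/dP_0\|_\infty\to0$ and, for large $n$,*
$$\int f_{\nu_n,1}^2/\phi\le2/n,\qquad L_l(\nu_n)\ge c\,\underline r_{n,l}.$$

*Proof.* Fix $\epsilon\in(0,1)$, with $\kappa^{1-\epsilon}>K_-$ if $\kappa>1$. Let $J=\lfloor(1-\epsilon)\ell_n/2\rfloor$ and $J'=\lceil\ell_n\rceil$. For a unit vector $x\in\mathbb R^J$, prescribe the moments
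$$m_{2j}=n^{-1/2}\sqrt{(2j)!}\,x_j\qquad(1\le j\le J),$$
and set all other moments of orders $0,\dots,2J'$ to zero. There is a unique $\nu$ with these moments whose density with respect to $P_0$ is a polynomial of degree at most $2J'$. It is symmetric.

The orthonormal Legendre polynomial of degree $j$ for $P_0$ has supremum norm and absolute coefficient sum at most $C^j$. Expanding the density in these polynomials gives
$$\|d\nu/dP_0\|_\infty\le C^{J'}n^{-1/2}\sqrt{(2J)!}=n^{-\epsilon/2+o(1)}.$$
In particular, all moments satisfy $|m_j|\le R_0^j$ for large $n$. The Hermite expansion of $f_{\nu,1}/\phi$ then gives
$$\int\frac{f_{\nu,1}^2}{\phi}=\sum_j\frac{m_{2j}^2}{(2j)!}\le\frac1n+\sum_{j>J'}\frac{R_0^{4j}}{(2j)!}\le\frac2n.$$

Next, expand $\Phi$ in its Taylor series in (A.9):
$$\Gamma_\nu(t)=\sum_{j\ge1}\alpha_jt^{j-1/2}\frac{m_{2j}}{\sqrt{(2j)!}},\qquad\alpha_j=\frac{(-1)^{j-1}\sqrt{(2j)!}}{\sqrt{2\pi}\,2^{j-1}(j-1)!\,(2j-1)}.$$
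By Stirling's formula, $|\alpha_j|\asymp j^{-1/4}$. The terms with $j>J'$ contribute at most $\sum_{j>J'}C^j/j!=n^{-1+o(1)}$ to either functional. The rest is linear in $x$. Choosing $x$ to maximize it gives, respectively,
$$L_1(\nu)\ge\frac c{\sqrt n}\Big(\sum_{j\le J}j^{-1/2}\kappa^{2j}\Big)^{1/2},\qquad L_2(\nu)\ge\frac c{\sqrt n}\Big(\sum_{j\le J}j^{3/2}\kappa^{2j}\Big)^{1/2}.$$
Evaluating the sums in the three cases proves the lemma. ∎

Every symmetric prior $P$ on $[-R_0,R_0]$ has $f_{P,1}\ge e^{-R_0^2/2}\phi$. So, whenever $P+\nu_n$ is a prior,
$$h^2(f_{P+\nu_n,1},f_{P,1})\le\int f_{\nu_n,1}^2/f_{P,1}\le2e^{R_0^2/2}/n.\tag{A.10}$$
Squared Hellinger distance is subadditive over products, so the two-point bound applies to each pair below.

*Part (i).* Take $R_0=R/\sqrt2$, $t_0=\kappa/2$ and $l=1$. Use the priors $(P_0+\nu_n)\otimes P_0$ and $P_0\otimes(P_0+\nu_n)$. The difference $U(\kappa)-U(\kappa/2)$ equals $L_1(\nu_n)$ under the first and $-L_1(\nu_n)$ under the second. At either design the two regrets sum to $L_1(\nu_n)$.

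*Part (ii).* Take the same $R_0$, $l=2$, and $w=\Gamma_{P_0}'(\kappa)/\Gamma_{P_0}'(\kappa/2)$. Use the priors $(P_0+j\nu_n)\otimes P_0$ for $j=1,2$. Their covariances converge to $R_0^2I_2/3$, and their objectives are
$$U_j(t)=\Gamma_{P_0}(t)+w\Gamma_{P_0}(3\kappa/2-t)+j\Gamma_{\nu_n}(t).$$
By (A.9), $\Gamma_{P_0}''<0$, and the first two derivatives of $\Gamma_{\nu_n}$ tend to zero uniformly on $\mathcal H$. So $-C\le U_j''\le-c$ for large $n$.

Put $r=L_2(\nu_n)$, which is positive and tends to zero. Since $U_j'(\kappa)=-jr$, the maximizers $t_j$ are interior and satisfy $\kappa-t_j\le Cr$. Then $U_2'(t_1)=\Gamma_{\nu_n}'(t_1)=-r+o(r)$, so $|t_1-t_2|\ge cr$. By strong concavity, the two regrets sum to at least $cr^2$ at every design.

*Part (iii).* Choose a vector $\mathbf e$ with $\mathbf e'S^{-1}\mathbf e=1$ and $\mathbf e'\Sigma(\eta_1)^{-1}\mathbf e=\kappa$. Then $t_0=\mathbf e'\Sigma(\eta_2)^{-1}\mathbf e<\kappa$. Let $\theta=x\mathbf e$ with $|x|\le R_0=R/|\mathbf e|$, and take $W=a\,\mathbf e'S^{-1}\theta=ax$.

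By sufficiency, the old studies and the two designs are scalar experiments on $x$ with precisions $1$, $\kappa$ and $t_0$. Choose the costs so that the designs tie when $x\sim P_0$. Under $x\sim P_0\pm\nu_n$, their values differ by $\pm L_1(\nu_n)$. ∎

### A.6 Proof of Corollary 1

Take $R_0=R$, $t_0=0$ and $l=1$ in Lemma A.1, with $K_-$ replaced by a larger number below $\kappa$. Put $s_n=n^{-1/2}K_-^{\ell_n/2}$. Then $\Gamma_{\nu_n}(\kappa)/s_n\to\infty$. Let $c_0$ be the overlap constant implied by (A.10).

The symmetric priors on $[-R,R]$ form a compact metrizable space under weak convergence. By Fatou's lemma, its subsets
$$\mathcal F_m=\big\{P:\ \mathbb P_P\big(|V_{\hat G_n}(1/\kappa)-\Gamma_P(\kappa)|>ms_n\big)\le c_0/3\text{ for all }n\big\}$$
are closed. If the corollary were false, they would cover the space. By Baire's theorem, some $\mathcal F_m$ would then have nonempty interior.

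That interior contains a prior $P\ge\epsilon P_0$ for some $\epsilon>0$. So $P$ and $P+\nu_n$ both lie in $\mathcal F_m$ for large $n$. Their values eventually differ by more than $2ms_n$, so the two error events cover the sample space. The two error probabilities then sum to at least $c_0$, a contradiction. ∎

### A.7 Proof of Theorem 4

*A common bound.* In either class there is a fixed ball to which every prior $P$ gives mass at least $1/2$. Jensen's inequality under the posterior gives
$$\exp\{(\mu_P(y)-y)'\Sigma^{-1}(\mu_P(y)-y)/2\}\le\varphi_\Sigma(0)/f_{P,\Sigma}(y)\le Ce^{C|y|^2}.$$
So $|\mu_P(y)|\le C(1+|y|)$. By Assumption 5, the components of $\psi_P$ obey $|v|\le C(1+|y|)^{p_0}$ and $|u|\le C(1+|y|)^{p_0+1}$. Put $\nu=\hat G_n-G$ and $\delta=\nu*\varphi_{\Sigma(\eta)}$. Then (A.4) and (A.8) yield
$$\mathrm{Reg}_n\le C\sup_\eta\int(1+|y|)^{p_0+1}(|\delta|+|\nabla\delta|)\,dy.\tag{A.11}$$

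*Part (i).* Let $\Lambda_0(d\omega)=(1+|\omega|)^{-2q-d-1}d\omega$. Let $\hat G_n$ minimize over $\mathcal M$ the criterion
$$\sum_i\sum_{|\alpha|\le q}\int_{\mathbb R^d}\big|\partial_\omega^\alpha\{Z_i(\mathrm i\omega)-M_Q(\mathrm i\omega)\}\big|^2e^{-\omega'\Sigma_i\omega}\Lambda_0(d\omega).$$
A minimizer exists by weak compactness and uniform integrability. Each $\partial_\omega^\alpha Z_i(\mathrm i\omega)$ is unbiased for $\partial_\omega^\alpha M_G(\mathrm i\omega)$, with second moment at most $C(1+|\omega|)^{2q}e^{\omega'\Sigma_i\omega}$.

Put $\Upsilon(\omega)=\sum_{|\alpha|\le q}|\partial^\alpha_\omega M_\nu(\mathrm i\omega)|^2$, which is bounded by $C$. Let $\hat e^2=\int\Upsilon N_n\,d\Lambda_0$. The argument for (A.1) gives $\mathbb E\hat e^2\le C/n$.

Since $q>p_0+1+d/2$, Cauchy–Schwarz and Plancherel's identity applied to (A.11) give
$$\mathrm{Reg}_n^2\le C\sup_\eta\int(1+|y|)^{2q}(\delta^2+|\nabla\delta|^2)\,dy\le C\sup_\eta\int(1+|\omega|)^{2q+2}\Upsilon(\omega)e^{-\omega'\Sigma(\eta)\omega}d\omega.$$
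If $\kappa<1$, (A.7) bounds this by $C\hat e^2$.

If $\kappa\ge1$, split the integral at $\omega'\Sigma(\eta)\omega=(\log n)/\kappa$. By (A.7), the inner part is at most $C(\log n)^Cn^{1-1/\kappa}\hat e^2$. The outer part is at most $C(\log n)^Cn^{-1/\kappa}$. Taking expectations proves (i).

*Constants for parts (ii) and (iii).* Define
$$B_0=\frac{\xi(\xi-1)}{\xi+1},\quad A_0=\tau-B_0,\quad B_1=1+B_0,\quad A_1=1+2\tau-B_0,\quad\vartheta=\frac{\xi^2-1}{2\xi(\xi^2+1)}.$$
All are positive. Substituting $\tau=(\xi^2-1)/2$ shows that
$$H_l:=\frac1{B_l}-\vartheta=\frac1{A_l}+\vartheta\quad(l=0,1),\qquad\varrho:=\frac{H_1}{H_0}=\frac{\xi-1}{\xi+1}.$$
The function $H(t)=(B_0+1/t)^{-1}-\vartheta$ increases from $-\vartheta$ to $H_0$ on $(0,\infty)$, with $H(1)=H_1>\vartheta$. The ratio $H(\kappa)/H_1$ is the fraction inside the first logarithm in (4). Hence $H(\kappa)=H_0^{1-\gamma}H_1^\gamma$ and $\gamma\in(0,1)$.

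**Lemma A.2.** *Let $d=1$ and $\kappa>1$, and let $\nu$ be a difference of two priors in $\mathcal G^\tau$. Suppose $|M_\nu(z)|\le\epsilon e^{|z|^2/2+\tau b^2}$ for all $z=b+\mathrm i\omega$. Then $|M_\nu(\mathrm i\omega)|\le C\epsilon^\gamma e^{\omega^2/(2\kappa)}$.*

*Proof.* Put $F(z)=M_\nu(z)e^{-B_0z^2/2}$, $\epsilon_0=4$ and $\epsilon_1=\epsilon$. Then
$$|F(z)|\le\epsilon_l\,e^{(A_lb^2+B_l\omega^2)/2},\qquad l=0,1.$$
A Gaussian transform, in the spirit of Bargmann (1961), makes both bounds radial. With $\mathsf Z$ standard normal, define the entire function
$$T(z)=\mathbb EF(z+\mathrm i\sqrt\vartheta\,\mathsf Z)=\frac1{\sqrt{2\pi\vartheta}}\int F(\zeta)e^{(\zeta-z)^2/(2\vartheta)}d(\operatorname{Im}\zeta).$$
Since $\vartheta B_l<1$, the integral may be taken along any vertical line. The line $\operatorname{Re}\zeta=b/(1+\vartheta A_l)$ gives $|T(z)|\le C\epsilon_le^{|z|^2/(2H_l)}$.

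Write $H=H(\kappa)$. Hadamard's three-circles theorem, with radii $|z|\sqrt{H_l/H}$, yields
$$|T(z)|\le C\epsilon^\gamma e^{|z|^2/(2H)}.$$

The transform is inverted by $F(z)=\mathbb ET(z+\sqrt\vartheta\,\mathsf Z)$. When $\nu$ is replaced by a point mass at $\theta$, this is the mean value property, and the transform is
$$T_\theta(z)=(1-\vartheta B_0)^{-1/2}\exp\frac{z\theta-B_0z^2/2-\vartheta\theta^2/2}{1-\vartheta B_0}.$$
Here $|T_\theta(b+\mathrm i\omega)|$ equals $T_\theta(b)>0$ times a function of $\omega$ alone. So Fubini's theorem extends the inversion formula to $\nu$.

Since $H>\vartheta$, we may move the inversion integral for $F(\mathrm i\omega)$ to the horizontal line at height $\omega H/(H+\vartheta)$. This gives
$$|F(\mathrm i\omega)|\le C\epsilon^\gamma e^{\omega^2/(2(H+\vartheta))}=C\epsilon^\gamma e^{(B_0+1/\kappa)\omega^2/2},$$
which is the claim. ∎

*Part (ii).* Use (2) over $\mathcal G^\tau$, with $\Lambda(dz)=e^{-2\tau|b|^2-|z|}dz$ in both the criterion and the norm. Then (A.1) still holds. By (A.7), $N_n(z)\ge\beta e^{-|z|^2}$. The submean inequality on unit balls gives, for each fixed $\sigma>1$,
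$$|M_\nu(z)|\le C\|\nu\|_ne^{|z|^2/2+\tau|b|^2+C|z|}\le C\|\nu\|_ne^{\sigma^2|z|^2/2+\tau|b|^2}.$$

For each real unit vector $\mathbf e$, apply Lemma A.2 to the image of $\nu$ under $\theta\mapsto\mathbf e'\theta/\sigma$, with parameters $(\tau/\sigma^2,\kappa\sigma^4)$. Writing $\gamma_\sigma=\gamma(\tau/\sigma^2,\kappa\sigma^4)$, we obtain
$$|M_\nu(\mathrm i\omega)|\le C\|\nu\|_n^{\gamma_\sigma}e^{|\omega|^2/(2\kappa\sigma^2)}.$$
Fourier inversion gives $|\delta|+|\nabla\delta|\le C\|\nu\|_n^{\gamma_\sigma}$. Sub-Gaussianity also gives $|\delta|+|\nabla\delta|\le Ce^{-c|y|^2}$. Inserting a weighted geometric mean of these bounds in (A.11) shows that $\mathrm{Reg}_n\le C\|\nu\|_n^{\gamma'}$ for each $\gamma'\in(0,\gamma_\sigma)$. By Jensen's inequality, $\mathbb E\,\mathrm{Reg}_n\le Cn^{-\gamma'/2}$. Let $\sigma\downarrow1$.

*Part (iii).* Let $g_j(\theta)$ be $(2j/(eH_0))^j$ times the coefficient of $\zeta^{2j}$ in $e^{\vartheta\zeta^2/2}\varphi_{B_0}(\theta-\zeta)$. It is real and even. Convolving it with $\varphi_x$ replaces $B_0$ by $B_0+x$.

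For real $y$ and $b$, we have $y^2/(A_l+B_l)\le b^2/A_l+(y-b)^2/B_l$. It follows that
$$\big|e^{\vartheta\zeta^2/2}\varphi_{B_l}(y-\zeta)\big|\le C\exp\Big\{\frac{H_l|\zeta|^2}2-\frac{y^2}{2(A_l+B_l)}\Big\}.$$
Here $A_0+B_0=\tau$ and $A_1+B_1=2(1+\tau)$. Cauchy's estimate on $|\zeta|^2=2j/H_l$ therefore gives
$$|g_j|\le C\varphi_\tau,\qquad|g_j*\varphi_1|\le C\varrho^j\sqrt{\varphi_{1+\tau}}.$$
In particular, $|\int g_j|\le C\varrho^j$.

Let $\nu$ now have density $c_2(g_j-\varphi_\tau\int g_j)$, with $c_2>0$ fixed so small that its absolute value is at most $\varphi_\tau$. Then $\nu$ has mass zero, and
$$\int f_{\nu,1}^2/\varphi_{1+\tau}\le\int\min\{\varphi_{1+\tau},C\varrho^{2j}\}\le Cj\varrho^{2j}.$$
Take the least $j\ge1$ with $j\varrho^{2j}\le1/n$, so that $\varrho^j=n^{-1/2+o(1)}$.

It remains to compute the difference in values. The generating function gives
$$\Xi(t):=\int\phi(\sqrt t\,\theta)g_j(\theta)\,d\theta=\frac{(-1)^j(j/e)^j}{j!\sqrt{2\pi(1+B_0t)}}\Big(\frac{H(t)}{H_0}\Big)^j.$$
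By (A.9), $\Gamma_{g_j}'(t)=-\Xi'(t)/\sqrt t$. Integrating by parts,
$$\Gamma_{g_j}(\kappa)-\Gamma_{g_j}(\kappa/2)=-\Big[\frac{\Xi(t)}{\sqrt t}\Big]_{\kappa/2}^\kappa-\frac12\int_{\kappa/2}^\kappa\frac{\Xi(t)}{t^{3/2}}dt.$$
For $t<\kappa$ we have $|H(t)|<H(\kappa)$, so $\Xi(t)/\Xi(\kappa)\to0$ boundedly as $j\to\infty$. The difference thus has absolute value of order $|\Xi(\kappa)|\asymp j^{-1/2}\varrho^{\gamma j}$. The mass correction contributes $O(\varrho^j)$, which is negligible because $\gamma<1$. Hence
$$|\Gamma_\nu(\kappa)-\Gamma_\nu(\kappa/2)|=n^{-\gamma/2+o(1)}.$$

Let $P=\mathcal N(0,\tau)$. The priors $(P+\nu)\otimes P$ and $P\otimes(P+\nu)$ are bounded by $2\,P\otimes P$, so they lie in $\mathcal G^\tau$. The two-point argument of Theorem 3(i) gives the first lower bound.

For $\mathcal M$, replace $P$ by $\epsilon P$ plus an atom of mass $1-\epsilon$ at zero, and replace $\nu$ by $\epsilon\nu$. For each $\tau$, a small fixed $\epsilon$ meets the moment constraint and changes the bounds only by constants. Letting $\tau\to\infty$ gives the exponent $1/(2\kappa)$. ∎
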